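# A short proof of convergence rates for linear Kaczmarz type regularization methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the Hölder rates of Kindermann and Leitão for the Landweber–Kaczmarz (LK) method, applied to linear ill-posed systems in Hilbert spaces under their source condition. One energy inequality controls the approximation error, the data error and the stopping rule. Their smallness assumption is weakened to the usual stepsize bound for each separate equation. The argument also yields their rates for the iterated Tikhonov–Kaczmarz (iTK) method, under their assumptions. One clause of the original theorems needs correction: a counterexample shows that their stopping rule, which tests the preconditioned normal equation, does not give the asserted rate. We prove that rate for the ordinary discrepancy principle with a sufficiently large, explicit threshold.

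**MSC.** Primary: 65J20; Secondary: 65F10, 47A52.

**Keywords.** Ill-posed systems; Kaczmarz iteration; Energy inequality; Discrepancy principle.

## 1 Introduction

### The inverse problem

Let $A_i : X \to Y_i$, $i = 0,\dots,p-1$, be bounded linear operators between real Hilbert spaces. We stack them into one operator $\mathbf A : X \to \mathbf Y = Y_0\times\dots\times Y_{p-1}$. The task is to approximate a solution $x^\dagger$ of

$$\mathbf A x = \mathbf y \tag{1}$$

from data $\mathbf y^\delta = (y_i^\delta)$ with $\|\mathbf y^\delta - \mathbf y\| \le \delta$, where $\delta>0$. As in [9], each equation comes with a preconditioner $M_i : Y_i\to Y_i$ that is self-adjoint, positive definite, bounded and boundedly invertible.

### Earlier work on Kaczmarz type methods

A Kaczmarz method visits the $p$ equations cyclically. With exact data, a cycle multiplies the error by an operator $T$ that is in general not self-adjoint, so the spectral theory of [4] does not apply. The results closest to ours are the following.

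[2009] Block iterations [3]: a cycle is written as a Landweber step with a Gauss–Seidel preconditioner, extending [13].

[2014] LK and iTK [9]: Hölder rates for noisy data, under smallness assumptions.

[2016] Products of orthogonal projections [1]: rates on the range of $(I-T)^\nu$, for exact data.

[2022–23] Cyclic projections [15, 8]: residuals of order $k^{-1/2}$, for exact data.

[2026] Classical Kaczmarz method for matrices [16]: an energy identity and residual bounds, for exact data.

Kindermann and Leitão [9] treat three parts of the problem with three different tools. For the approximation error they locate the numerical range of $I-T$, by a delicate induction with spectral projections, and apply Crouzeix's theorem [2]. For the data error they verify a resolvent condition and apply the theorem of Lyubich and Nagy–Zemánek [11, 12]. For the stopping rule they refer to [14].

We know of no other proof of their rates. For the central estimate $\|(I-T)T^k\| = O(1/k)$ in the case of orthogonal projections, the shortest route known to us is [1, Remark 4.2(b)]. It avoids Crouzeix's theorem, but it still locates the numerical range, deduces a resolvent bound and relies on [11, 12].

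### Aim and scope

We reprove the main result of [9], Theorem 5 there, and its implicit counterpart, Theorem 6. We sum one energy inequality along the orbits of $T$ and $T^*$. The Cauchy–Schwarz inequality then gives both the $O(1/k)$ estimate and the $\sqrt k\,\delta$ bound for the data error. No result of [9] is used, nor any of the tools just listed. Beyond basic Hilbert space theory we need only the standard description of the fractional powers that occur in the source condition.

The error estimates and a priori rates are obtained for every smoothness index $\nu>0$, under weaker hypotheses than in [9]. The a posteriori assertion of both theorems is false as printed. We refute it, and we prove the asserted rate with the residual $\mathbf A x_k-\mathbf y^\delta$ as the quantity tested.

Several ingredients are known. The block form of a cycle comes from [13, 3]. The algebra behind the energy inequality is that of the classical Ostrowski–Reich argument for SOR; see also [3] and [16, Lemma 1]. That square function estimates for an operator and its adjoint can imply the $O(1/k)$ estimate is a principle from the theory of Ritt operators; see [5, Section 5], and [10] for background. Monotonicity of the error before stopping is a standard device for the Landweber iteration [7, 4]. Our contribution is to observe that the Kaczmarz energy inequality directly supplies both square function estimates, in a form that also controls the noise.

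Section 2 contains the block form and the energy inequality. Section 3 proves the rates and examines the stopping rule of [9], and Section 4 concludes. The Appendix, which the main proof does not need, treats the standard source condition and the symmetric methods.

## 2 Kaczmarz iterations in block form

### 2.1 The explicit and the implicit method

Fix $x_0\in X$. Both methods pass from $x_k$ to $x_{k+1}$ by a cycle

$$\xi_0 = x_k,\qquad \xi_{i+1} = \xi_i - A_i^*\zeta_i\quad (i=0,\dots,p-1),\qquad x_{k+1} = \xi_p ,$$

where

$$\zeta_i = M_i(A_i\xi_i - y_i^\delta)\quad\text{(LK)},\qquad \zeta_i = M_i(A_i\xi_{i+1} - y_i^\delta)\quad\text{(iTK)}. \tag{2}$$

The implicit step is well defined because $I+A_i^*M_iA_i$ is invertible. For LK we assume throughout that

$$q := \max_i \|A_i^*M_i^{1/2}\|^2 < 2 . \tag{3}$$

For iTK this condition is not imposed.

### 2.2 Gauss–Seidel form and energy inequality

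Put $\mathbf D = \operatorname{diag}(M_i^{-1})$ and $\mathbf\Lambda = \operatorname{diag}(A_iA_i^*)$. Let $\mathbf L$ be the strictly lower triangular block operator with entries $A_iA_j^*$, $j<i$, so that $\mathbf A\mathbf A^* = \mathbf L+\mathbf\Lambda+\mathbf L^*$. Define

$$\mathbf E = \mathbf D+\mathbf L\quad\text{(LK)},\qquad \mathbf E = \mathbf D+\mathbf\Lambda+\mathbf L\quad\text{(iTK)} .$$

This operator is boundedly invertible, since it is triangular with boundedly invertible diagonal blocks.

**Lemma 2.1.** *Both methods satisfy*

$$x_{k+1} = x_k - \mathbf A^*\mathbf z_k,\qquad\text{where}\quad \mathbf E\mathbf z_k = \mathbf A x_k - \mathbf y^\delta . \tag{4}$$

*Proof.* Let $\mathbf z_k=(\zeta_i)$. Inserting $\xi_i = x_k-\sum_{j<i}A_j^*\zeta_j$ into (2) gives, for LK,

$$M_i^{-1}\zeta_i+\sum_{j<i}A_iA_j^*\zeta_j = A_ix_k-y_i^\delta .$$

For iTK the sum runs over $j\le i$. □

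Set

$$\gamma = \frac{2-q}{\max_i\|M_i\|}\quad\text{(LK)},\qquad \gamma = \frac{2}{\max_i\|M_i\|}\quad\text{(iTK)},\qquad \kappa = \frac{\|\mathbf E\|}{\gamma}.$$

**Lemma 2.2.** *For all $x\in X$ and $\mathbf z\in\mathbf Y$,*

$$\|x\|^2-\|x-\mathbf A^*\mathbf z\|^2 \ \ge\ \gamma\|\mathbf z\|^2+2(\mathbf Ax-\mathbf E\mathbf z,\mathbf z). \tag{5}$$

*The same holds with $\mathbf E^*$ in place of $\mathbf E$.*

*Proof.* The left side equals

$$\big((\mathbf E+\mathbf E^*-\mathbf A\mathbf A^*)\mathbf z,\mathbf z\big)+2(\mathbf Ax-\mathbf E\mathbf z,\mathbf z).$$

For LK, (3) gives $\mathbf\Lambda\le q\mathbf D$, so $\mathbf E+\mathbf E^*-\mathbf A\mathbf A^* = 2\mathbf D-\mathbf\Lambda\ge\gamma I$. For iTK this operator is $2\mathbf D+\mathbf\Lambda\ge\gamma I$. Finally, $(\mathbf E\mathbf z,\mathbf z) = (\mathbf E^*\mathbf z,\mathbf z)$. □

## 3 Analysis of the two methods

Write

$$U=\mathbf E^{-1}\mathbf A,\qquad V=(\mathbf E^*)^{-1}\mathbf A,\qquad G=\mathbf A^*\mathbf E^{-1}\mathbf A,\qquad T=I-G .$$

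Then

$$T=I-\mathbf A^*U,\qquad T^*=I-\mathbf A^*V,\qquad G=V^*\mathbf E\,U. \tag{6}$$

By (4), the error $e_k=x_k-x^\dagger$ satisfies $e_{k+1}=Te_k+V^*(\mathbf y^\delta-\mathbf y)$. Hence

$$e_k=T^ke_0+R_k(\mathbf y^\delta-\mathbf y),\qquad R_k:=\sum_{j=0}^{k-1}T^jV^* . \tag{7}$$

The following lemma is the core of the proof.

**Lemma 3.1.** *We have $\|T\|\le1$ and, for all $k\ge0$,*

$$\|R_k\|\le\sqrt{k/\gamma},\qquad \|GT^k\|\le\frac{\kappa}{k+1}. \tag{8}$$

*Proof.* Take $\mathbf z=Ux$ in (5), and $\mathbf z=Vx$ in its version for $\mathbf E^*$. The last term vanishes both times, and (6) gives

$$\gamma\|Ux\|^2\le\|x\|^2-\|Tx\|^2,\qquad \gamma\|Vx\|^2\le\|x\|^2-\|T^*x\|^2 . \tag{9}$$

Thus $\|T\|\le 1$. By telescoping, for all $x,v\in X$,

$$\sum_{j\ge0}\|UT^jx\|^2\le\frac{\|x\|^2}{\gamma},\qquad \sum_{j\ge0}\|V(T^*)^jv\|^2\le\frac{\|v\|^2}{\gamma}. \tag{10}$$

The Cauchy–Schwarz inequality now yields

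$$\|R_k^*v\|\le\sum_{j=0}^{k-1}\|V(T^*)^jv\|\le\sqrt{k/\gamma}\,\|v\| .$$

Since $G$ commutes with $T$, we have $GT^k=T^{k-j}V^*\mathbf E\,UT^j$ for each $j=0,\dots,k$. Adding these identities and using Cauchy–Schwarz and (10) again, we get

$$(k+1)\,|(GT^kx,v)|=\Big|\sum_{j=0}^k\big(\mathbf E\,UT^jx,\;V(T^*)^{k-j}v\big)\Big|\le\frac{\|\mathbf E\|}{\gamma}\,\|x\|\,\|v\| .\qquad □$$

The source condition involves fractional powers. A bounded operator $S$ is *accretive* if $(Sx,x)\ge0$ for all $x$. Its fractional powers satisfy

$$S^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{\theta-1}(tI+S)^{-1}S\,dt,\qquad S^{m\theta}=(S^\theta)^m \tag{11}$$

for $0<\theta<1$ and integers $m\ge1$. These are Balakrishnan's formula and the law of exponents [6, Section 3.1]. The next proof is the usual one for the moment inequality.

**Lemma 3.2.** *Let $S$ be bounded and accretive and commute with $T$. Suppose that $\|ST^k\|\le K/(k+1)$ for all $k\ge0$. Then, for $\nu>0$ and $k\ge 0$,*

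$$\|T^kS^\nu\|\le c_\nu\Big(\frac{K}{k+1}\Big)^\nu,\qquad\text{where } c_\nu=2^mm^\nu,\quad m=\lfloor\nu\rfloor+1 .$$

*Proof.* Put $\theta=\nu/m$, $n=\lfloor k/m\rfloor$ and $s=K/(n+1)$, so that $s\le mK/(k+1)$. Accretivity gives $\|(tI+S)x\|^2\ge t^2\|x\|^2+\|Sx\|^2$. Hence $\|(tI+S)^{-1}\|\le1/t$ and $\|(tI+S)^{-1}S\|\le1$. By (11),

$$\|S^\theta T^n\|\le\frac{\sin\pi\theta}{\pi}\int_0^\infty t^{\theta-1}\min\{1,s/t\}\,dt=\frac{\sin\pi\theta}{\pi\theta(1-\theta)}\,s^\theta\le2s^\theta .$$

Since $S^\theta$ commutes with $T$ and $\|T\|\le1$, it follows that $\|T^kS^\nu\|\le\|S^\theta T^n\|^m\le2^ms^\nu$. □

The *discrepancy principle* stops at the first index $k_*\ge0$ with

$$\|\mathbf Ax_{k_*}-\mathbf y^\delta\|\le\tau\delta . \tag{12}$$

We compare the stopped iterate with every other iterate, which makes an estimate of $k_*$ unnecessary.

**Lemma 3.3.** *If $\tau>2\kappa$, then $k_*$ is finite and*

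$$\|e_{k_*}\|\le\|e_n\|+\tau\delta\sqrt{n/\gamma}\qquad\text{for all } n\ge0. \tag{13}$$

*Proof.* Take $x=e_k$ and $\mathbf z=\mathbf z_k$ in (5). Since $\mathbf Ae_k-\mathbf E\mathbf z_k=\mathbf y^\delta-\mathbf y$, we obtain

$$\|e_k\|^2-\|e_{k+1}\|^2\ge\|\mathbf z_k\|\,\big(\gamma\|\mathbf z_k\|-2\delta\big). \tag{14}$$

For $k<k_*$ we have $\|\mathbf E\mathbf z_k\|>\tau\delta$, so $\gamma\|\mathbf z_k\|>\tau\delta/\kappa>2\delta$. Each such cycle therefore lowers $\|e_k\|^2$ by at least a fixed positive amount. Thus $k_*$ is finite, and (13) holds for $n\le k_*$.

By (4), $x_{j+1}-x_j=-V^*(\mathbf Ax_j-\mathbf y^\delta)$ and $x_{j+2}-x_{j+1}=T(x_{j+1}-x_j)$. For $n>k_*$ this gives

$$x_n-x_{k_*}=-R_{n-k_*}(\mathbf Ax_{k_*}-\mathbf y^\delta),$$

and (13) follows from (8) and (12). □

We can now state the main theorem. In the notation of [9], put $\mathbf M_B=(\mathbf D+\mathbf L)^{-1}$.

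**Theorem 1.** *Assume (3), and let*

$$x_0-x^\dagger=(\mathbf A^*\mathbf M_B\mathbf A)^\nu w\qquad\text{for some } w\in X,\ 0<\nu<\infty .$$

*Then the LK iterates satisfy*

$$\|x_k-x^\dagger\|\le\frac{C_1}{(k+1)^\nu}+C_2\sqrt k\,\delta\qquad(k\ge0), \tag{15}$$

*with $C_1=c_\nu\kappa^\nu\|w\|$ and $C_2=\gamma^{-1/2}$. If $k\sim\delta^{-2/(2\nu+1)}$, or if $k=k_*$ is given by (12) with a fixed $\tau>2\kappa$, then*

$$\|x_k-x^\dagger\|=O\big(\delta^{\frac{2\nu}{2\nu+1}}\big)\qquad(\delta\to0). \tag{16}$$

*Proof.* Here $\mathbf A^*\mathbf M_B\mathbf A=G=I-T$, which is accretive because $\|T\|\le1$. Estimate (15) follows from (7), Lemma 3.1 and Lemma 3.2 with $S=G$, $K=\kappa$. For the a priori choice, both terms in (15) have the order stated in (16). For $k_*$, use (13) and (15) with $n=\lceil\delta^{-2/(2\nu+1)}\rceil$. □

**Remark 3.4.** Let $\hat{\mathbf A}=\mathbf D^{-1/2}\mathbf A$ and $\hat{\mathbf L}=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}$. Let $|\mathbf L|$ be the $p\times p$ matrix of the norms of the blocks of $\hat{\mathbf L}$. Theorem 5 of [9] assumes

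$$\sigma_{\max}(|\mathbf L|)+\tfrac12\sum_i\|A_i^*M_i^{1/2}\|^2<1\qquad\text{or}\qquad\|\hat{\mathbf L}\|+\tfrac12\|\hat{\mathbf A}\hat{\mathbf A}^*\|<1 .$$

The first condition clearly implies (3). So does the second, since the rows of $\hat{\mathbf A}$ are $M_i^{1/2}A_i$. Theorem 1 therefore covers both cases. (The exponent written $\mu$ in the rates of [9] is $\nu$.)

### 3.1 Rates for the iterated Tikhonov–Kaczmarz method

For iTK, the source condition of [9] uses $\mathbf N_B=(\mathbf D-\mathbf L^*)^{-1}$.

**Theorem 2.** *Assume $\|\hat{\mathbf L}\|\le1$, and let $x_0-x^\dagger=(\mathbf A^*\mathbf N_B\mathbf A)^\nu w$ with $w\in X$ and $0<\nu<\infty$. Then the iTK iterates satisfy (15), with $C_2=\gamma^{-1/2}$ and a constant $C_1$ independent of $k$ and $\delta$. Both stopping rules of Theorem 1 give the rate (16).*

*Proof.* Let $S=\mathbf A^*\mathbf N_B\mathbf A$. For $x\in X$ and $\mathbf u=\mathbf D^{1/2}\mathbf N_B\mathbf Ax$ we have

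$$(Sx,x)=\|\mathbf u\|^2-(\hat{\mathbf L}\mathbf u,\mathbf u)\ge0,$$

so $S$ is accretive. Since $\mathbf E-\mathbf A\mathbf A^*=\mathbf N_B^{-1}$,

$$ST=\mathbf A^*\mathbf N_B(\mathbf E-\mathbf A\mathbf A^*)\mathbf E^{-1}\mathbf A=G,\qquad TS=\mathbf A^*\mathbf E^{-1}(\mathbf E-\mathbf A\mathbf A^*)\mathbf N_B\mathbf A=G .$$

For $k\ge1$, (8) gives $\|ST^k\|=\|GT^{k-1}\|\le2\kappa/(k+1)$. Thus Lemma 3.2 applies with $K=\max\{\|S\|,2\kappa\}$. We conclude as in Theorem 1, with $C_1=c_\nu K^\nu\|w\|$. □

Theorem 6 of [9] assumes $\sigma_{\max}(|\mathbf L|)<1$ or $\|\hat{\mathbf L}\|<1$. Both cases are covered, because $\|\hat{\mathbf L}\|\le\sigma_{\max}(|\mathbf L|)$ by the triangle inequality in each block row.

### 3.2 The stopping rule based on the normal equation

In place of (12), Theorems 5 and 6 of [9] use the first index $k^\circ$ with

$$\|\mathbf A^*\mathbf M_B(\mathbf Ax_{k^\circ}-\mathbf y^\delta)\|\le\tau\delta, \tag{17}$$

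and assert the rate (16) for sufficiently large $\tau$. The data vector is written $\mathbf y$ there. The counterexample below applies whether it is read as exact or as noisy.

**Theorem 3.** *(a) Under the assumptions of Theorem 1, LK stopped by (17) with a fixed $\tau>2\|\mathbf A\|/\gamma$ has error $O(\delta^{\nu/(\nu+1)})$.*

*(b) For each $\nu>0$ there is a problem that satisfies all hypotheses of [9, Theorems 5 and 6] and has the following property. For LK and for iTK, and for every fixed $\tau>0$, there is $c>0$ such that*

$$\|x_{k^\circ}-x^\dagger\|\ge c\,\frac{\delta^{\nu/(\nu+1)}}{|\log\delta|}\qquad\text{for all small }\delta .$$

*Since $\frac{\nu}{\nu+1}<\frac{2\nu}{2\nu+1}$, the rate (16) fails for this problem.*

*Proof.* (a) For LK, the quantity tested in (17) is $\|\mathbf A^*\mathbf z_k\|=\|x_{k+1}-x_k\|$. For $k<k^\circ$ we thus have $\gamma\|\mathbf z_k\|>\gamma\tau\delta/\|\mathbf A\|>2\delta$. By (14), $k^\circ$ is finite and the error decreases up to $k^\circ$. From then on all increments have norm at most $\tau\delta$, because $\|T\|\le1$. Hence $\|e_{k^\circ}\|\le\|e_n\|+n\tau\delta$ for every $n$. Take $n=\lceil\delta^{-1/(\nu+1)}\rceil$ and apply (15).

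(b) Let $p=1$, $M_0=I$, and $X=Y_0=\ell^2$ with orthonormal basis $u_0,u_1,\dots$. Define $\mathbf Au_0=0$ and $\mathbf Au_j=2^{-j/2}u_j$ for $j\ge1$. Then $\mathbf L=0$, $\mathbf M_B=\mathbf N_B=I$ and $\|\mathbf A\|^2=\frac12$, so the smallness assumptions of [9] hold. With $S=\mathbf A^*\mathbf A$, choose

$$x^\dagger=0,\qquad \mathbf y=0,\qquad \mathbf y^\delta=\delta u_0,\qquad x_0=S^\nu w,\qquad w=\sum_{j\ge1}j^{-1}u_j .$$

Since $\mathbf A^*\mathbf y^\delta=\mathbf A^*\mathbf y=0$, we have $x_k=T^kx_0$, where $T=I-S$ for LK and $T=(I+S)^{-1}$ for iTK. The tested quantity is $\|T^kS^{\nu+1}w\|$. By Lemma 3.2, applied as in Theorems 1 and 2, it is at most $C(k+1)^{-\nu-1}$. Therefore

$$k^\circ\le N:=\big\lceil (C/(\tau\delta))^{1/(\nu+1)}\big\rceil .$$

Choose $j\ge1$ with $2N\le2^j<4N$, and put $\lambda=2^{-j}$. For $k\le N$,

$$(1+\lambda)^{-k}\ge(1-\lambda)^k\ge1-k\lambda\ge\tfrac12 .$$

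For both methods it follows that

$$\|x_{k^\circ}\|\ge(x_{k^\circ},u_j)\ge\frac{\lambda^\nu}{2j}\ge\frac{(4N)^{-\nu}}{2\log_2(4N)},$$

which gives the asserted lower bound. □

## 4 Conclusion

The Hölder rates for LK and iTK follow from three substitutions in inequality (5). The choices $\mathbf z=Ux$ and $\mathbf z=Vx$ bound the approximation error and the data error, and the choice $\mathbf z=\mathbf z_k$ handles the discrepancy principle. For LK, the coupling between the equations affects the constants but imposes no further restriction on the stepsizes.

The quantity tested by the stopping rule matters. The residual rule (12) gives the exponent $2\nu/(2\nu+1)$. For LK stopped by (17), the best exponent valid in general is $\nu/(\nu+1)$.

## Appendix: Standard source conditions and symmetric methods

### A.1 The standard source condition

Remark 3.12 of [9] asks whether the rates persist when the source condition is expressed through $\mathbf A^*\mathbf A$. They do for $\nu\le\frac12$. The proof follows the argument that Reich and Zalas [15] use for orthogonal projections, exact data and $\nu=\frac12$.

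**Theorem 4.** *Let $x_0-x^\dagger=(\mathbf A^*\mathbf A)^\nu w$ with $0<\nu\le\frac12$. Consider LK under (3), or iTK without any smallness assumption. Then (15) holds with $C_1=(2\gamma\kappa^3)^\nu\|w\|$ and $C_2=\gamma^{-1/2}$, and both stopping rules of Theorem 1 give (16).*

*Proof.* Let $\|v\|=1$ and $u=(T^*)^kv$. From $\mathbf A=\mathbf E^*V$, (9) and (8),

$$\|\mathbf Au\|^2\le\gamma\kappa^2\big(\|u\|^2-\|T^*u\|^2\big)\le2\gamma\kappa^2\|G^*u\|\le\frac{2\gamma\kappa^3}{k+1}.$$

Hölder's inequality for the spectral measure of $\mathbf A^*\mathbf A$ gives $\|(\mathbf A^*\mathbf A)^\nu u\|\le\|\mathbf Au\|^{2\nu}\|u\|^{1-2\nu}$. Since $\|u\|\le1$, taking adjoints yields

$$\|T^k(\mathbf A^*\mathbf A)^\nu\|\le\Big(\frac{2\gamma\kappa^3}{k+1}\Big)^\nu .$$

The assertions follow from (7), (8) and (13), as in Theorem 1. □

### A.2 The symmetric methods

The symmetric methods sLK and siTK of [9] are LK and iTK applied to the $2p$ equations in the order $0,\dots,p-1,p-1,\dots,0$. Passing to this list preserves (3), doubles $\mathbf A^*\mathbf A$, and multiplies both the residual norm and the noise level by $\sqrt2$. Theorem 4 therefore holds for sLK under (3) and for siTK, with $\gamma$ and $\kappa$ computed for the longer list and $w$ replaced by $2^{-\nu}w$.
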